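# Sharp Evaluation of Continuous Surrogate Markers under Bounded Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Summary.** Estimates of the proportion of treatment effect (PTE) explained by a surrogate in real world data rest on the absence of unmeasured confounding. We determine what can be learned when a hidden confounder may change the odds of treatment by a factor of at most $\Gamma>1$. We assume a bounded outcome, propensity scores bounded away from zero, and a treatment effect that stays positive under such confounding. Because the optimal transformation of the surrogate depends on the confounder, bounding the PTE is a nonconvex problem. We show that it nevertheless has an exact convex dual when the marker is continuous given treatment and covariates, and we obtain sharp bounds. For discrete markers these bounds remain valid, but approximating the sharp ones is NP-hard at $\Gamma=2$. We construct a doubly robust estimator of the bounds. For a $\gamma$-smooth, $d$-dimensional marker and finitely many covariate values, it attains the rate $n^{-\gamma/(2\gamma+d)}$, which we show is minimax up to a logarithmic factor. Under a growth condition, density conditions and a sufficiently accurate initial fit, a second estimator is root-$n$ consistent and efficient.

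**Key words:** Double robustness; Minimax rate; Partial identification; Proportion of treatment effect explained; Sensitivity analysis; Surrogate marker.

## 1. Introduction

A validated surrogate marker can shorten a clinical trial, but validation usually requires a long trial of its own. Health records, registries and cross-trial comparisons offer an alternative, since they often contain both the marker and the long-term outcome. In such real world data (RWD), treatment is chosen partly for reasons that are never recorded. Before a marker evaluated in RWD is adopted as an endpoint, one needs to know how much of its apparent value could be due to those reasons.

Following Prentice (1989) and Freedman et al. (1992), surrogates are often judged by the proportion of treatment effect (PTE) that they explain. Wang & Taylor (2002) and Parast et al. (2016) developed versions that do not rest on a pair of regression models. Wang et al. (2020) defined the PTE through an optimal transformation $g_{\rm opt}$ of the marker. Han et al. (2021) carried this definition to RWD and gave inverse probability weighted and doubly robust estimators. Their analysis assumes no unmeasured confounding, as do those of Agniel et al. (2023) and Knowlton & Parast (2025). Liu et al. (2026) study robustness to a different unknown, the dependence between potential outcomes. Hung & Chen (2026) use proxies of a hidden confounder to identify long-term effects.

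The marginal sensitivity model (Tan, 2006; Zhao et al., 2019) is a standard way to allow for hidden confounding. Sharp bounds in this model are known for average effects (Dorn & Guo, 2023; Dorn et al., 2025) and for monotone functionals such as quantiles (Frauen et al., 2023). Related models give sharp bounds for mediation and principal stratification (Ohnishi & Li, 2026; Chen et al., 2026). Other nonlinear targets can lead to difficult optimization problems (Bonvini et al., 2022). These results do not cover the PTE, which is neither linear nor monotone in the counterfactual distributions.

In this paper, we derive sharp bounds for the PTE of a continuous marker under the marginal sensitivity model. The same theorem gives the joint identified set of other measures of surrogacy, and of the effect that $g_{\rm opt}$ predicts for a new trial. We show that exactness and tractability can both fail for discrete markers. We then study estimation. Under smoothness alone, the bounds cannot be estimated uniformly at the root-$n$ rate for any $\Gamma>1$. We find the minimax rate, up to a logarithm, for finitely many covariate values, and we give further conditions that restore efficient root-$n$ inference. All proofs are in the appendices.

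## 2. Methods

### 2.1 Setting and notations

We observe $n$ independent copies of $D=(Y,S,A,X)\sim P$. Here $Y\in[0,1]$ is the primary outcome, $S\in\mathbb R^d$ is the marker, $A\in\{0,1\}$ is the treatment and $X$ is a vector of covariates. Let $Z^{(a)}=(Y^{(a)},S^{(a)})$ be the potential outcomes, with $(Y,S)=Z^{(A)}$. Write $Q_a(\cdot\mid x)$ for the law of $(Y,S)$ given $A=a$ and $X=x$. We assume
$$\pi_a(x)=P(A=a\mid X=x)\ge\eta>0,\qquad a=0,1. \tag{1}$$
For a fixed $\Gamma>1$, we also assume that some unobserved $U$ satisfies
$$(Z^{(0)},Z^{(1)})\perp A\mid X,U,\qquad \frac1\Gamma\le\frac{P(A=1\mid X,U)/P(A=0\mid X,U)}{\pi_1(X)/\pi_0(X)}\le\Gamma. \tag{2}$$
The value $\Gamma=1$ would give the setting of Han et al. (2021).

Put $o=1/\pi_A(X)-1$, $l=1+o/\Gamma$, $u=1+\Gamma o$ and $\tau=1/(1+\Gamma)$. Then $1\le l\le u\le\bar u:=\Gamma/\eta$. Define two sets of measurable weights:
$$\mathcal B=\{w(D):l\le w\le u\},\qquad \mathcal W=\big\{w\in\mathcal B:E\{I(A=a)w\mid X\}=1,\ a=0,1\big\}.$$
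The next lemma is essentially known (Tan, 2006; Dorn & Guo, 2023). We need it for both arms at once.

**Lemma 1.** *A pair of laws for $(Z^{(0)},X)$ and $(Z^{(1)},X)$ is compatible with $P$ and (2) if and only if there is $w\in\mathcal W$ such that*
$$E\varphi(Z^{(a)},X)=E\{I(A=a)\,w\,\varphi(Y,S,X)\}$$
*for $a=0,1$ and all bounded $\varphi$. A binary $U$ always suffices.*

### 2.2 Target parameters

Let $ds$ be a reference probability measure under which $S$ has a density $p(s)\le C_0$. The law of $S$ itself is one choice. Let $f_a$ be the density of $S^{(a)}$, and let $m_a(s)=E(Y^{(a)}\mid S^{(a)}=s)$. Put $\mathcal P_a=f_a/(f_0+f_1)$ and $m=m_0\mathcal P_0+m_1\mathcal P_1$, and define
$$N=\int\frac{f_0f_1}{f_0+f_1}(m_1-m_0)\,ds,\qquad \Omega=\int\frac{f_0f_1}{f_0+f_1}\,ds\le\frac12,\qquad \Delta=E(Y^{(1)}-Y^{(0)}).$$
The transformation of Wang et al. (2020) is $g_{\rm opt}=m+\lambda\mathcal P_0$, where $\lambda=-N/(1-\Omega)$. Since $\int m(f_1-f_0)ds=\Delta-2N$ and $\int\mathcal P_0(f_1-f_0)ds=2\Omega-1$,
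$$\mathrm{PTE}=\frac{E\{g_{\rm opt}(S^{(1)})-g_{\rm opt}(S^{(0)})\}}{\Delta}=1-\frac{N}{(1-\Omega)\Delta}. \tag{3}$$
This is the quantity that a randomized trial in the same population would identify. We use (3) as a definition and make no assumption on the dependence between $Z^{(0)}$ and $Z^{(1)}$. In statements about the PTE we assume $\Delta_{\min}:=\inf_{w\in\mathcal W}\Delta>0$, which can be checked with the bounds of Dorn & Guo (2023).

We treat $(N,\Omega,\Delta)$ as one member of a class. Let $B=(1-A,\ A,\ (1-A)Y,\ AY)^{\sf T}$. For $w\in\mathcal B$, put
$$\nu_w(s)=p(s)E(wB\mid S=s).$$
This vector lies in $\mathcal N=\{(f_0,f_1,M_0,M_1):0\le M_a\le f_a\le C_0\bar u\}$. For $w\in\mathcal W$ it equals $(f_0,f_1,f_0m_0,f_1m_1)(s)$. Our general target is
$$J(w)=\int\Phi\{s,\nu_w(s)\}\,ds\in\mathbb R^r, \tag{4}$$
where $\Phi$ is bounded, measurable, and $L$-Lipschitz in $\nu\in\mathcal N$ for the Euclidean norm $|\cdot|$. The identified set is $\mathcal I=\{J(w):w\in\mathcal W\}$.

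The choice
$$\Phi=\Big(\frac{f_0M_1-f_1M_0}{f_0+f_1},\ \frac{f_0f_1}{f_0+f_1},\ M_1-M_0\Big),\qquad 0/0=0,$$
is Lipschitz on $\mathcal N$ and gives $J=(N,\Omega,\Delta)$. With the law of $S$ as reference measure, the following coordinates can be appended.

- **The residual effect of Wang & Taylor (2002) and Parast et al. (2016).** This is $\int(m_1-m_0)f_0\,ds$. It has the form (4) if $P(A=1\mid S)$ is bounded away from zero. Using $(S,X)$ as the marker gives its covariate-adjusted version.
- **The effect predicted for a new trial.** Suppose that the difference $R$ between the marker distributions in the arms of a new trial has a bounded density. Since $f_0+f_1\ge1$, both $\int m\,dR$ and $\int\mathcal P_0\,dR$ have the form (4). Together with $N$ and $\Omega$, they determine $\int g_{\rm opt}\,dR$.

## 3. Sharp Bounds

### 3.1 Continuous markers

Let $\rho(t)=\max(lt,ut)$. For a pair of functions $q=(q_0,q_1)$ of $X$, a vector $\xi\in\mathbb R^4$ and a unit vector $v\in\mathbb R^r$, define
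$$\Lambda_q(s,\xi)=p(s)\,E\big[\rho\{\xi^{\sf T}B-q_A(X)\}\mid S=s\big],$$
$$\mathcal L_v(q)=E\{q_0(X)+q_1(X)\}+\int\max_{\nu\in\mathcal N}\ \min_{|\xi|\le L}\big\{v^{\sf T}\Phi(s,\nu)-\xi^{\sf T}\nu+\Lambda_q(s,\xi)\big\}\,ds. \tag{5}$$
The inner problem has fixed dimension and is solved separately at each marker value. Set
$$\sigma(v)=\inf_{|q_0|,|q_1|\le2L}\mathcal L_v(q),\qquad \mathcal I^*=\{z:v^{\sf T}z\le\sigma(v)\text{ for all }|v|=1\}.$$
Finally, let $\kappa=P(S=S')$, where $S'$ is a conditionally independent copy of $S$ given $(X,A)$. We call the marker *continuous* if $\kappa=0$. It is enough that one coordinate of $S$ has no atoms given $(X,A)$.

**Theorem 1.** *Assume (1) and (2), and let $J$ have the form (4).*

*(a) The map $q\mapsto\mathcal L_v(q)$ is convex. The set $\mathcal I^*$ is compact and convex, has support function $\sigma$, and contains $\mathcal I$.*

*(b) Every point of $\mathcal I^*$ is at distance at most $3L\bar u\sqrt\kappa$ from $\mathcal I$. In particular, for a continuous marker $\mathcal I^*$ is the closure of the identified set.*

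*(c) Take $J=(N,\Omega,\Delta)$ and suppose $\Delta_{\min}>0$. The identified set of the PTE is an interval contained in*
$$\Big[\min_{\mathcal I^*}\Big\{1-\frac{N}{(1-\Omega)\Delta}\Big\},\ \ \max_{\mathcal I^*}\Big\{1-\frac{N}{(1-\Omega)\Delta}\Big\}\Big]. \tag{6}$$
*The endpoints of the two intervals differ by at most $C\sqrt\kappa$, where $C$ depends only on $\Gamma,\eta,\Delta_{\min}$. For a continuous marker they coincide.*

The theorem requires no smoothness and places no restriction on the distribution of $X$. Convexity arises because a confounder can act in different ways on finely interleaved sets of marker values, and (4) adds up the results.

This mechanism is classical in nonconvex optimization (Aumann & Perles, 1965; Uhl, 1969; Aubin & Ekeland, 1976), and our rounding step follows the probabilistic idea of Cassels (1975). Here there are two constraints for each value of $X$, so there may be infinitely many. Part (b) does not depend on their number.

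### 3.2 Discrete markers

For a discrete marker, (6) is valid but may be conservative. The next result shows that the order of the loss in Theorem 1 is correct, and that removing the loss is computationally hard.

**Theorem 2.** *The following statements hold for each of the two endpoints of the identified set of the PTE, already among laws with $\pi_a\equiv1/2$ and $\Delta_{\min}\ge1/4$.*

*(a) For every $\Gamma>1$ there is $c>0$ with the following property. For every $k\ge1$, some finitely supported law has $\kappa\le2/k$, and its sharp endpoint differs from that in (6) by at least $ck^{-1/2}$.*

*(b) Let $\Gamma=2$. There is an absolute constant $c>0$ such that, given a finitely supported law with rational probabilities, it is NP-hard to compute the sharp endpoint to within $c$.*

## 4. Two Estimation Methods

Let $\hat\pi_a$ and $\hat Q_a$ be a propensity score and a conditional outcome law fitted on an independent sample. Put $\hat o=1/\hat\pi_A(X)-1$ and $\chi(t)=\max(\Gamma t,t/\Gamma)$, so that $\rho(t)=t+o\chi(t)$. For functions $t(D)$ and $k(s)$, define
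$$\hat\Psi(D;t,k)=k(S)\{t+\hat o\chi(t)\}-\sum_{a=0}^1\Big\{\frac{I(A=a)}{\hat\pi_a(X)}-1\Big\}\int k(s)\,\chi\{t(y,s,a,X)\}\,\hat Q_a(dy,ds\mid X).$$
This is the augmentation of Robins et al. (1994), in the form used by Dorn et al. (2025). Conditioning on $X$ gives
$$E\hat\Psi(D;t,k)=E\{k(S)\rho(t)\}+\sum_aE\Big[\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)\int k\,\chi(t)\,d(Q_a-\hat Q_a)\Big]. \tag{7}$$

### 4.1 Doubly robust estimation

Let $S\in[0,1]^d$ and let $ds$ be Lebesgue measure. We assume smoothness in the marker only.

**(A1)** For every function $|\psi|\le1$, the map $s\mapsto p(s)E\{\psi(Y,A,X)\mid S=s\}$ has Hölder norm of order $\gamma>0$ at most $C_0$.

Divide $[0,1]^d$ into cubes of side $h$. Let $K_h(s,s')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\gamma$. We estimate $\Lambda_q$ by
$$\hat\Lambda_q(s,\xi)=n^{-1}\sum_{i=1}^n\hat\Psi\{D_i;\ \xi^{\sf T}B-q_A,\ K_h(s,\cdot)\}.$$
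Substituting this and the sample mean of $q_0+q_1$ into (5) gives $\hat{\mathcal L}_v(q)$.

Let $\mathcal Q$ be a finite set of pairs $q$ bounded by $2L$, chosen independently of the $D_i$. Put $\hat\sigma(v)=\min_{q\in\mathcal Q}\hat{\mathcal L}_v(q)$. The cost of restricting to $\mathcal Q$ is
$$\zeta=\sup_{|v|=1}\Big\{\min_{q\in\mathcal Q}\mathcal L_v(q)-\sigma(v)\Big\}\ge0.$$

**Theorem 3.** *Assume (1), (2), (A1) and $\hat\pi_a\ge\eta$, and condition on the fits and on $\mathcal Q$. For $\alpha\in(0,1)$ and a constant $C$ depending only on $\Gamma,\eta,L,C_0,\gamma,d$, let*
$$\varepsilon_n=C\Big[h^\gamma+(nh^d)^{-1/2}+\Big\{\frac{\log(|\mathcal Q|/\alpha)}{n}\Big\}^{1/2}+\sum_aE\big\{|\hat\pi_a-\pi_a|(X)\,\|(\hat Q_a-Q_a)(\cdot\mid X)\|_{\rm TV}\big\}\Big].$$
*With probability at least $1-\alpha$, we have $-\varepsilon_n\le\hat\sigma(v)-\sigma(v)\le\varepsilon_n+\zeta$ for all unit vectors $v$. On this event, the region*
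$$\hat{\mathcal I}=\{z:v^{\sf T}z\le\hat\sigma(v)+\varepsilon_n\text{ for all }|v|=1\}$$
*contains $\mathcal I^*$, and each of its points is within $2\varepsilon_n+\zeta$ of $\mathcal I^*$.*

The last term of $\varepsilon_n$ tends to zero if either fit is consistent. A poor choice of $\mathcal Q$ enlarges the region without affecting its coverage.

Han et al. (2021) obtain the root-$n$ rate for a smooth scalar marker when $\Gamma=1$. The next result shows that any fixed allowance for confounding rules out this rate under smoothness alone. Fix $\eta\le1/4$, a sufficiently large $C_0$, and a finite set $\mathcal X$ with at least two points. Let $\mathcal M$ consist of the laws with $X\in\mathcal X$ that satisfy (1), (A1) and $\Delta_{\min}\ge\eta$.

**Theorem 4.** *Fix $\Gamma>1$, and let $\theta(P)$ be either endpoint of the identified set of the PTE. An estimator based on $\hat{\mathcal I}$ has error $O_p(n^{-\gamma/(2\gamma+d)})$ uniformly over $\mathcal M$. Conversely, for some $c>0$,*
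$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M}P\Big\{|\hat\theta-\theta(P)|\ge\frac{c\,n^{-\gamma/(2\gamma+d)}}{\log n}\Big\}\ge\frac12 .$$
*The lower bound holds even if the propensity score is known.*

### 4.2 Efficient estimation

The lower bound uses laws near which very different confounders are almost equally unfavorable. Root-$n$ inference is possible when this is excluded. In this subsection the marker may be discrete or continuous, $ds$ is known, $1/C_0\le p\le C_0$, and $\Delta_{\min}>0$.

Regard (3) as a function of $\nu(\cdot)\in L^2(ds)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\vartheta=\mathrm{PTE}$ for the upper endpoint and $\vartheta=-\mathrm{PTE}$ for the lower one. The target is $\vartheta^*=\sup_{w\in\mathcal W}\vartheta(\nu_w)$. Differentiating (3) shows that the gradient $\xi_\nu$ of $\vartheta$ is given by
$$\pm\,\xi_\nu(S)^{\sf T}B=\frac1\Delta\Big[(1-\mathrm{PTE})(2A-1)Y-\frac{\{A-\mathcal P_1(S)\}\{Y-m(S)\}-\lambda\{A-\mathcal P_1(S)\}^2}{1-\Omega}\Big]. \tag{8}$$
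We use the following conditions, for some constant $C_1$.

**(A2)** Some $w^*\in\mathcal W$, with $\nu^*=\nu_{w^*}$, satisfies $\vartheta(\nu_w)\le\vartheta(\nu^*)-\|\nu_w-\nu^*\|^2/C_1$ for all $w\in\mathcal W$.

Put $\xi^*=\xi_{\nu^*}$. Let $q^*_A(X)$ be the $(1-\tau)$-quantile of $\xi^*(S)^{\sf T}B$ given $(X,A)$, and let $T=\xi^*(S)^{\sf T}B-q_A^*(X)$.

**(A3)** Given $(S,X,A)$, $T$ has a density bounded by $C_1$.

**(A4)** Given $(X,A)$, the density of $T$ is at least $1/C_1$ on $[-1/C_1,1/C_1]$.

Condition (A4) is the usual requirement for estimating a quantile. The other two hold for strong surrogates under mild confounding.

**Proposition 1.** *Suppose that $Y$ has a bounded density given $(S,X,A)$. Suppose also that the quantities computed at $\Gamma=1$ satisfy $\Delta>0$ and*
$$\operatorname*{ess\,inf}_s\ \min_a\mathcal P_a(s)>(1-\Omega)(1-\mathrm{PTE}).$$
*Then there is $\Gamma_0>1$ such that (A2) and (A3) hold for both endpoints whenever $1<\Gamma\le\Gamma_0$.*

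To construct the estimator, fit a law $\hat P$ on half of the data. Under $\hat P$, find a feasible $\hat\nu$ that maximizes $\vartheta$ to within $1/n$. Let $\hat\xi=\xi_{\hat\nu}$, and let $\hat q$ be the corresponding conditional quantile under $\hat P$. Using the $\hat\pi_a$ and $\hat Q_a$ implied by $\hat P$, put
$$\hat\psi(D)=\hat q_0(X)+\hat q_1(X)+\hat\Psi\{D;\ \hat\xi(S)^{\sf T}B-\hat q_A(X),\ 1\}.$$
Add the mean of $\hat\psi$ over the other half of the data to $\vartheta(\hat\nu)-\langle\hat\xi,\hat\nu\rangle$. Exchange the halves and average the two results to obtain $\hat\vartheta$. Let $\psi^*$ be the function $\hat\psi$ built from $\xi^*,q^*,\pi_a,Q_a$.

**Theorem 5.** *In the setting of this subsection, assume (1), (2), (A2)–(A4) and $\|d\hat P/dP-1\|_\infty=o_p(n^{-1/4})$. Then*
$$\hat\vartheta-\vartheta^*=n^{-1}\sum_{i=1}^n\{\psi^*(D_i)-E\psi^*\}+o_p(n^{-1/2}).$$
*The function $\psi^*-E\psi^*$ is the efficient influence function in the nonparametric model. The sample variance of $\hat\psi$ is consistent for its variance.*

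When this variance is positive, Theorem 5 gives Wald confidence limits for the sharp bounds.

## 5. An Example

It is tempting to estimate $g_{\rm opt}$ as if there were no hidden confounding, hold it fixed, and apply known bounds for average effects. This does not bound the PTE.

Let there be no covariates, let $\pi_a=1/2$ and $Y=A$, and let $S$ be continuous and independent of $A$. The transformation computed at $\Gamma=1$ is constant, so the fixed-transformation analysis returns a PTE of zero for every $\Gamma$. Appendix 2 shows that the identified set is
$$\Big[0,\ \frac{2(\Gamma-1)^2}{3\Gamma^2+1}\Big]. \tag{9}$$
The upper endpoint is $2/13$ at $\Gamma=2$ and $2/7$ at $\Gamma=3$. The entire width comes from the effect of the confounder on $g_{\rm opt}$.

## 6. Discussion

For a continuous marker, Theorem 1 describes exactly, up to closure, which values of the PTE a randomized trial could have found, given the RWD and a limit on hidden confounding. A marker can then be reported together with the largest $\Gamma$ at which its lower bound stays above a chosen threshold. The condition $\Delta_{\min}>0$ is needed only to form the ratio. Without it, the theorem still gives sharp bounds on the unexplained effect $N/(1-\Omega)$.

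Several limitations remain. First, the outcome must be bounded. Second, Theorems 2 and 4 are worst-case statements. Their examples have outcomes determined by treatment and covariates, and those for the lower endpoint have a PTE above one. Theorem 2(b) also lets the number of marker levels grow, so it does not rule out exact computation for a short ordinal scale. Third, a logarithmic gap remains in Theorem 4, and we have not found the minimax rate with continuous covariates. Finally, the constants in Theorem 3 are not calibrated for practice, and we have not studied the estimators numerically.

## Appendix 1

### Identification and duality

In all appendices, $c$ and $C$ are positive constants that may change from line to line. We use Sion's (1958) theorem in the following form. For a function that is affine and continuous in each of two variables ranging over convex sets, one of them compact, the infimum and supremum may be exchanged. Bounded closed convex subsets of $L^2$ carry the weak topology, in which they are compact.

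**Proof of Lemma 1.** Under (2), let $\pi_a(X,U)=P(A=a\mid X,U)$. Then $1/\pi_A(X,U)\in[l,u]$. By inverse probability weighting, $w=E\{1/\pi_A(X,U)\mid D\}$ has the required properties.

For the converse we use the randomized response representation (Kairouz et al., 2015). Given $w\in\mathcal W$, the function $(w-1)/o$ lies in $[1/\Gamma,\Gamma]$ and has mean one given $(X,A)$. At each $x$, define the probability measures
$$R_{a,a}=Q_a,\qquad R_{a,1-a}=\{(w-1)/o\}\,Q_a .$$
Draw $(X,A)$ from its observed law. Set $U=A$ with probability $1-\tau$, and $U=1-A$ otherwise. Given $(X,A,U)$, draw $Z^{(0)}$ and $Z^{(1)}$ independently, with
$$Z^{(a)}\sim(\Gamma R_{a,U}-R_{a,1-U})/(\Gamma-1).$$
This is a probability measure, and it does not depend on $A$. The odds ratio in (2) equals $\Gamma^{\pm1}$. Averaging over $U$ shows that $Z^{(a)}$ has law $R_{a,a'}$ given $X$ and $A=a'$. The observed law is therefore $P$. Given $X$, the law of $Z^{(a)}$ is $\pi_aR_{a,a}+(1-\pi_a)R_{a,1-a}=\pi_awQ_a$, as required. ∎

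**Proof of Theorem 1.** Since $|B|\le\sqrt2$,
$$|J(w)-J(w')|\le\sqrt2L\,E|w-w'|. \tag{10}$$
Put $c_a(w)=E\{I(A=a)w\mid X\}-1$ and $\|c(w)\|_1=\sum_aE|c_a(w)|$. Let $\mathcal I^\circ$ be the closure of the set of finite convex combinations $\sum_j\beta_jJ(w_j)$ with $w_j\in\mathcal B$ and $\sum_j\beta_jw_j\in\mathcal W$. This set is compact and convex, and it contains $\mathcal I$. We first show that $\mathcal I^\circ=\mathcal I^*$.

*Step 1: restoring the constraints.* Take any convex combination $\bar w=\sum_j\beta_jw_j$ of elements of $\mathcal B$, and write $c_a=c_a(\bar w)$. Define
$$w_j'=\begin{cases}w_j+\dfrac{-c_A}{\pi_Au-1-c_A}\,(u-w_j),&c_A<0,\\[2mm] w_j-\dfrac{c_A}{1+c_A-\pi_Al}\,(w_j-l),&c_A>0,\end{cases}$$
and $w_j'=w_j$ where $c_A=0$. Both fractions lie in $[0,1]$, because $\pi_Al\le1\le\pi_Au$. Hence $w_j'\in\mathcal B$. Taking conditional expectations gives
$$\sum_j\beta_jw_j'\in\mathcal W,\qquad\sum_j\beta_jE|w_j'-w_j|=\|c(\bar w)\|_1. \tag{11}$$

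*Step 2: the Lagrangian.* We claim that
$$\mathcal L_v(q)=\sup_{w\in\mathcal B}\Big[v^{\sf T}J(w)-\sum_aE\{q_ac_a(w)\}\Big]. \tag{12}$$
Let $V(s)$ be the integrand in (5). The claim is that the supremum of $v^{\sf T}J(w)-E(q_Aw)$ equals $\int V\,ds$.

Since $wt\le\rho(t)$, for every $\xi$ we have
$$v^{\sf T}\Phi(s,\nu_w)-p(s)E(q_Aw\mid S=s)\le v^{\sf T}\Phi(s,\nu_w)-\xi^{\sf T}\nu_w+\Lambda_q(s,\xi).$$
Minimizing over $\xi$ and integrating shows that the supremum is at most $\int V\,ds$.

For the reverse inequality, fix $\epsilon>0$. Using a finite net of $\mathcal N$, choose a measurable $\nu(s)$ that attains the maximum in $V(s)$ to within $\epsilon$. The Lipschitz property gives
$$v^{\sf T}J(w)-E(q_Aw)\ge\inf_{|\xi(\cdot)|\le L}\Big[\int\{v^{\sf T}\Phi(s,\nu)+\xi^{\sf T}(\nu_w-\nu)\}\,ds-E(q_Aw)\Big].$$
Take the supremum over $w\in\mathcal B$ and exchange it with the infimum. The right side becomes
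$$\inf_{|\xi(\cdot)|\le L}\int\big[v^{\sf T}\Phi(s,\nu)-\xi^{\sf T}\nu+\Lambda_q\{s,\xi(s)\}\big]ds\ \ge\ \int V\,ds-\epsilon .$$
This proves (12). In particular, $\mathcal L_v$ is convex.

*Step 3: duality.* Let $\sigma^\circ$ be the support function of $\mathcal I^\circ$. Averaging (12) over a convex combination with mean in $\mathcal W$ gives $\sigma^\circ\le\sigma$. Let $\mathcal C$ be the convex hull of $\{(J(w),c(w)):w\in\mathcal B\}$. By (12) and Sion's theorem,
$$\sigma(v)=\sup_{(z,c)\in\mathcal C}\ \inf_{|q_a|\le2L}\Big\{v^{\sf T}z-\sum_aE(q_ac_a)\Big\}=\sup_{(z,c)\in\mathcal C}\{v^{\sf T}z-2L\|c\|_1\}.$$
By (10) and (11), the last expression is at most $\sigma^\circ(v)$. Hence $\mathcal I^\circ=\mathcal I^*$, which proves (a).

*Step 4: rounding.* Let $z=\sum_j\beta_jJ(w_j)$ with $\sum_j\beta_jw_j\in\mathcal W$. Partition $\mathbb R^d$ into dyadic cubes $F_i$ of side $2^{-k}$, and put
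$$\kappa_k=E\sum_iP(S\in F_i\mid X,A)^2 .$$
Then $\kappa_k\downarrow\kappa$. By Jensen's inequality, $\sum_iP(S\in F_i)^2\le\kappa_k$.

Draw independent labels $j_i$ with probabilities $(\beta_j)$, and let $\tilde w=w_{j_i}$ on $\{S\in F_i\}$. Write $\mathbb E$ for expectation over the labels.

The vector $J(\tilde w)$ has mean $z$ and is a sum of independent terms, one for each cube. Two possible values of the $i$th term differ by at most $\sqrt2L\bar uP(S\in F_i)$. Therefore
$$\mathbb E|J(\tilde w)-z|\le\sqrt2L\bar u\sqrt{\kappa_k}.$$
Likewise, $c_a(\tilde w)(x)$ has mean zero and variance at most $\pi_a(x)^2\bar u^2\sum_iP(S\in F_i\mid x,a)^2$. It follows that $\mathbb E\|c(\tilde w)\|_1\le\bar u\sqrt{\kappa_k}$.

Apply Step 1 to the single weight $\tilde w$. By (10), some realization gives $w'\in\mathcal W$ with $|J(w')-z|\le2\sqrt2L\bar u\sqrt{\kappa_k}$. Letting $k\to\infty$ and taking closures proves (b).

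For (c), $\Delta$ is linear in $w$, and $f_0f_1/(f_0+f_1)\le(f_0+f_1)/4$. Thus $\Delta\ge\Delta_{\min}$ and $|N|\le\Omega\le1/2$ throughout $\mathcal I^\circ$, so (3) is Lipschitz there. The identified set is an interval because $\mathcal W$ is convex and the PTE is continuous along segments. The remaining claims follow from (a) and (b). ∎

## Appendix 2

### The example and the results for discrete markers

**An elementary inequality.** Put $\omega_-=(1+1/\Gamma)/2$ and $\omega_+=(1+\Gamma)/2$, so that $(1-\tau)\omega_-+\tau\omega_+=1$. We call the three points
$$(\omega_-,\omega_-),\qquad(\omega_+,\omega_-),\qquad(\omega_-,\omega_+)$$
*types*. With probabilities $1-2\tau,\tau,\tau$, their average is $(1,1)$. Define
$$H(x,y)=\frac{xy}{x+y},\qquad H_0(x,y)=\frac{\omega_-}2+\frac\tau2(x+y-2\omega_-),\qquad G=H-H_0 .$$
The function $G$ is concave and vanishes at the three types. At $(\omega_+,\omega_+)$ it equals $\omega_-(\Gamma-1)(1/2-\tau)>0$.

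Along each edge of $[\omega_-,\omega_+]^2$, $G$ is strictly concave. It is therefore positive at the edge midpoints, and hence at the center. Each quarter of the square has at most one corner where $G=0$, and that corner is a type. Concavity on each quarter gives
$$G(z)\ge c\min_{\text{types }e}\|z-e\|_1,\qquad z\in[\omega_-,\omega_+]^2. \tag{13}$$
We write
$$\Omega^*=H_0(1,1)=\frac{\Gamma^2+4\Gamma-1}{4\Gamma(\Gamma+1)}.$$

**Proof of (9).** Let $\omega_a(s)=E(w/2\mid S=s,A=a)$. This lies in $[\omega_-,\omega_+]$ and has mean one. Hence $\Omega=\Omega^*+EG\{\omega_0(S),\omega_1(S)\}\ge\Omega^*$. Equality is attained by assigning the types to sets of probability $1-2\tau,\tau,\tau$. The weight $w=2$ gives $\Omega=1/2$. Since $\Delta=1$ and $N=\Omega$, formula (3) gives (9). ∎

**A family of test laws.** Let $\pi_a\equiv1/2$, and let $X$ contain a fair binary variable $X_0$. Take disjoint sets $\mathcal S_0,\mathcal S_1,\mathcal S_2$.

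- If $X_0=0$, let $S\in\mathcal S_A$ and $Y=A$.
- If $X_0=1$, let $S\in\mathcal S_2$. Let $Y=A$ in version I, and $Y=(1-A)/2$ in version II.

Only $\mathcal S_2$ contributes to $N$ and $\Omega$. In version I, $\Delta=1$ and $N=\Omega$. In version II, $\Delta=1/4$ and $N=-\Omega/2$. These identities hold on both $\mathcal I$ and $\mathcal I^*$. Thus
$$\mathrm{PTE}=1-\frac{\Omega}{1-\Omega}\quad\text{(I)},\qquad\mathrm{PTE}=1+\frac{2\Omega}{1-\Omega}\quad\text{(II)}. \tag{14}$$
The upper endpoint in version I and the lower endpoint in version II are functions of $\inf\Omega$, with derivative at least one in absolute value. It therefore suffices to study $\inf\Omega$.

**Proof of Theorem 2.** Suppose that $(S,X)$ is independent of $A$ given $X_0=1$, and take all expectations within that stratum. For $w\in\mathcal W$, define $\omega_a$ as above. Let $e(s)=(e_0(s),e_1(s))$ be a type nearest to $(\omega_0(s),\omega_1(s))$ in the norm of (13).

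Since $e_a(s)$ is an endpoint of the range of $w/2$, the difference $w/2-e_a(s)$ has constant sign at each $s$. Using (13), and then $E(w/2\mid X,A)=1$, we obtain
$$\begin{aligned}2\Omega-\Omega^*&=EG\{\omega_0(S),\omega_1(S)\}\\&\ge c\sum_aE\{|w/2-e_a(S)|\mid A=a\}\ \ge\ c\sum_aE\big|1-E\{e_a(S)\mid X\}\big|.\end{aligned} \tag{15}$$
In contrast, $2\Omega=\Omega^*$ is attained on $\mathcal I^*$. To see this, combine the three weights $w=2e_A$, one for each type, with probabilities $1-2\tau,\tau,\tau$.

(a) In the stratum $X_0=1$, let the other covariates be $X_1,\dots,X_k$, independent and uniform on $k$ marker levels. Let $S=X_j$ for an independent uniform index $j$. In the other stratum, let $S$ be uniform on $k$ levels in each arm. Then $\kappa\le2/k$.

For any assignment of types,
$$1-E\{e_1(S)\mid X\}=(\omega_+-\omega_-)(\tau-W),$$
where $kW$ is binomial with $k$ trials and some success probability $\beta$. If $|\beta-\tau|\ge\tau/2$, then $E|W-\tau|\ge\tau/2$. Otherwise $W$ has variance at least $c/k$ and fourth central moment at most $C/k^2$. Hölder's inequality then gives $E|W-\beta|\ge ck^{-1/2}$, and $E|W-\tau|\ge E|W-\beta|/2$. In both cases (15) gives $2\Omega-\Omega^*\ge ck^{-1/2}$.

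(b) Petrank (1994) proved that, for some $\epsilon>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\epsilon$ of the edges monochromatic.

Given a graph, let $\mathcal S_2$ have one level for each vertex and one for each edge. Let $\mathcal S_0$ and $\mathcal S_1$ be single levels. In the stratum $X_0=1$, the covariate is a uniformly chosen edge. Given that edge, $S$ is uniform on its two vertices and its own level.

At $\Gamma=2$ we have $\tau=1/3$. Identify the three colors with the three types. Given a proper coloring, assign to each edge level the color missing from its two vertices. Then $w=2e_A(S)$ satisfies the constraints in this stratum, and $2\Omega=\Omega^*$.

Conversely, any $w\in\mathcal W$ defines a coloring through $e(\cdot)$. The three levels of a monochromatic edge do not carry three distinct types. So for some $a$, the number of these levels with $e_a=\omega_+$ is not one. On that edge,
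$$|1-E\{e_a(S)\mid X\}|\ge(\omega_+-\omega_-)/3 .$$
By (15), graphs of the second kind have $2\inf\Omega\ge\Omega^*+c\epsilon$. Together with (14), this proves the claim. ∎

## Appendix 3

### Double robustness and the minimax rate

**Proof of Theorem 3.** For every $v$, the error $|\hat{\mathcal L}_v(q)-\mathcal L_v(q)|$ is at most
$$\mathcal E_q=\Big|n^{-1}\sum_i(q_0+q_1)(X_i)-E(q_0+q_1)\Big|+\int\sup_{|\xi|\le L}|\hat\Lambda_q(s,\xi)-\Lambda_q(s,\xi)|\,ds .$$
The kernel is bounded by $Ch^{-d}$ and vanishes unless its arguments share a cube. Hence $\int|K_h(s,s')|ds\le C$ and $\int K_h(s,s')^2ds\le Ch^{-d}$.

We first bound the bias. By (7), $E\hat\Lambda_q(\cdot,\xi)$ is the projection of $\Lambda_q(\cdot,\xi)$ plus a product term. The variable $\rho(\xi^{\sf T}B-q_A)$ is a bounded function of $(Y,A,X)$. By (A1) and Taylor's theorem, the projection error is at most $Ch^\gamma$, uniformly in $\xi$. After taking the supremum over $\xi$ and integrating over $s$, the product term is bounded by the last term of $\varepsilon_n$.

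For the random part, fix $s$. Each summand of $\hat\Lambda_q(s,\xi)$, and its Lipschitz constant in $\xi$, is at most $CF_s(D_i)$, where
$$F_s(D)=|K_h(s,S)|+\sum_a\int|K_h(s,s')|\,\hat Q_a(dy,ds'\mid X).$$
The maximal inequality for classes that are Lipschitz in a bounded finite-dimensional parameter (van der Vaart & Wellner, 1996, Theorems 2.7.11 and 2.14.2) gives
$$E\sup_{|\xi|\le L}|\hat\Lambda_q(s,\xi)-E\hat\Lambda_q(s,\xi)|\le C\,(EF_s^2/n)^{1/2}.$$
Since $\int EF_s^2\,ds\le Ch^{-d}$, the integral of this bound is at most $C(nh^d)^{-1/2}$. The first term of $\mathcal E_q$ has mean at most $Cn^{-1/2}$.

Because $\int F_s\,ds\le C$, changing one observation changes $\mathcal E_q$ by at most $C/n$. The bounded differences inequality and a union bound give $\max_{q\in\mathcal Q}\mathcal E_q\le\varepsilon_n$ with probability at least $1-\alpha$. This yields the bounds on $\hat\sigma$. The statements about $\hat{\mathcal I}$ follow because $\sigma$ is the support function of $\mathcal I^*$. ∎

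**Proof of Theorem 4.** *Upper bound.* Every law in $\mathcal M$ has $\kappa=0$. Estimate $\pi_a$ by truncated stratum frequencies from half of the data, and let $\hat Q_a$ be arbitrary. The product term in $\varepsilon_n$ is then $O_p(n^{-1/2})$, uniformly over $\mathcal M$.

Let $\mathcal Q$ be a grid of mesh $1/n$. Then $\log|\mathcal Q|=O(\log n)$, and (12) gives $\zeta=O(1/n)$. Take $h\asymp n^{-1/(2\gamma+d)}$ and $\alpha=1/n$. In the definition of $\hat{\mathcal I}$, replace $\varepsilon_n$ by a large multiple of $n^{-\gamma/(2\gamma+d)}$, which exceeds $\varepsilon_n$ with probability tending to one.

Now optimize (3) over $\hat{\mathcal I}\cap\{|N|\le\Omega\le1/2,\ \Delta\ge\eta\}$. The second set contains $\mathcal I^*$, and (3) is Lipschitz on it. Theorems 1 and 3 give the stated rate.

*Lower bound, Step 1: reduction to an $L^1$ norm.* Use the test laws of Appendix 2, with $X=X_0$ and with $\mathcal S_0,\mathcal S_1,\mathcal S_2$ disjoint slabs of $[0,1]^d$. In the stratum $X_0=0$, fix smooth marker densities. In the stratum $X_0=1$, let the marker density be $r$ in the control arm and $r(1+\epsilon)$ in the treated arm.

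Here $r$ is a fixed smooth density supported in $\mathcal S_2$ that equals a positive constant on a small cube $F$. The function $\epsilon$ is supported in $F$ and has integral zero. For $w\in\mathcal W$ we have $\int r\omega_0\,ds=\int r(1+\epsilon)\omega_1\,ds=1$, and hence
$$2\Omega=\Omega^*+\int r\,G\{\omega_0,(1+\epsilon)\omega_1\}\,ds .$$
By concavity, the integrand is minimized over $(\omega_0,\omega_1)$ at a corner of the square. If $\|\epsilon\|_\infty$ is small, that corner is a type.

This pointwise minimum can be attained within $\mathcal W$. Use a minimizing type at each point of $F$. Outside $F$, every type gives $G=0$. The two constraints are met by giving the second and third types sets of $r$-probability $\tau+O(\int_Fr\,ds)$ outside $F$. This is possible for small $F$, since $0<\tau<1/2$.

At a type $e$, we have $G\{e_0,(1+t)e_1\}=b_et+O(t^2)$, where
$$b_e=e_1\Big\{\Big(\frac{e_0}{e_0+e_1}\Big)^2-\frac\tau2\Big\}.$$
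This coefficient is positive at $(\omega_-,\omega_-)$ and negative at $(\omega_-,\omega_+)$. Since the positive and negative parts of $\epsilon$ have equal integrals,
$$2\inf_{\mathcal W}\Omega=\Omega^*-c_1\int|\epsilon|\,ds+O(\|\epsilon\|_\infty^2),\qquad c_1>0. \tag{16}$$

*Step 2: moment matching.* We follow the method of Lepski et al. (1999). Split $F$ into $k\asymp n^{d/(2\gamma+d)}$ equal cubes. Let $\varphi_j$ be a rescaled copy, supported inside cube $j$, of a fixed nonzero smooth function with integral zero and absolute value at most one. Put
$$\epsilon=\delta\sum_jt_j\varphi_j,\qquad |t_j|\le1,\qquad\delta=c\,n^{-\gamma/(2\gamma+d)}.$$
For small $c$, these laws belong to $\mathcal M$ and $n\delta^2/k\le1$.

For every even $M$, there are two probability measures on $[-1,1]$ whose first $M$ moments agree and whose first absolute moments differ by at least $c/M$. This is Lemma 1 of Cai & Low (2011), combined with Bernstein's bound on polynomial approximation of $|t|$. Take $M=2\lceil\log n\rceil$, and draw the $t_j$ independently from one measure or the other.

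Under the two priors, the means of $\int|\epsilon|\,ds$ differ by at least $c\delta/M$. Its standard deviation is $O(\delta k^{-1/2})$, and the remainder in (16) is $O(\delta^2)$. Both are $o(\delta/M)$. By (14), with probability tending to one, the endpoint lies under the two priors in two fixed sets at distance at least $c\delta/M$.

It remains to show that the priors cannot be distinguished. Condition on all $(X_i,A_i)$ and on which small cube, if any, contains each $S_i$. The law of this information does not depend on $t$. The positions of the $n_j$ treated observations in cube $j$ have likelihood ratio $\prod_i\{1+\delta t_j\varphi_j(S_i)\}$ with respect to the uniform law.

Expand this product. Its terms are orthogonal, and those of degree at most $M$ have the same mean under both priors. So the total variation distance between the two mixtures in cube $j$ is at most
$$\Big\{\sum_{i>M}\binom{n_j}{i}\delta^{2i}\Big\}^{1/2}.$$
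Since $E\binom{n_j}{i}\le(n/k)^i/i!$, the distance between the full mixtures is at most $k(\sum_{i>M}1/i!)^{1/2}$, which tends to zero.

An estimator with error below half the separation identifies the prior. The two error probabilities of any such test sum to at least $1-o(1)$, which proves the lower bound. ∎

## Appendix 4

### Asymptotic normality and efficiency

**Preliminaries.** Consider uniformly bounded functions $\nu$ with $0\le M_a\le f_a$, $\int f_a\,ds=1$, $f_0+f_1\ge c$ and $\Delta\ge c$. They form a convex set, on which the integrands of $(N,\Omega,\Delta)$ have bounded second derivatives. Hence $\xi_\nu$ is uniformly bounded, and
$$\|\xi_\nu-\xi_{\nu'}\|\le C\|\nu-\nu'\|,\qquad|\vartheta(\nu')-\vartheta(\nu)-\langle\xi_\nu,\nu'-\nu\rangle|\le C\|\nu'-\nu\|^2. \tag{17}$$
Since $w\ge1$, this set contains $\mathcal V=\{\nu_w:w\in\mathcal W\}$.

Write $w=l+(u-l)b$ with $b(D)\in[0,1]$. Then $w\in\mathcal W$ exactly when $E(b\mid X,A)=\tau$, and we call such a $b$ *feasible*. For bounded $\xi(\cdot)$ and $q$, let $t=\xi(S)^{\sf T}B-q_A(X)$ and
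$$\mathcal D_P(\xi,q)=E\{q_0+q_1+\rho(t)\}.$$
Every feasible $b$ satisfies
$$\langle\xi,\nu_w\rangle=\mathcal D_P(\xi,q)-E\{(u-l)\,|t|\,|b-I(t>0)|\}. \tag{18}$$
This is the quantile duality of Dorn & Guo (2023). It follows from $\langle\xi,\nu_w\rangle=E(q_0+q_1)+E(wt)$.

**Proof of Proposition 1.** For $\Gamma$ near one, all $w\in\mathcal W$ are uniformly within $C(\Gamma-1)$ of $1/\pi_A$. The coefficient of $Y$ in (8) is
$$(2A-1)\{1-\mathrm{PTE}-\mathcal P_{1-A}(S)/(1-\Omega)\}/\Delta .$$
By hypothesis, it is bounded away from zero over $\nu\in\mathcal V$. So $\xi_\nu(S)^{\sf T}B$ has a density bounded by some $C_2$ given $(S,X,A)$. All constants in this proof are uniform for $\Gamma$ near one.

For $\nu\in\mathcal V$, let $t$ be this variable minus its $(1-\tau)$-quantile given $(X,A)$. Let $w_\nu$ be the weight with $b=I(t>0)$, and put $\mathcal T(\nu)=\nu_{w_\nu}$.

For any $w\in\mathcal W$, the difference $z=|w-w_\nu|$ is at most $\bar z=C(\Gamma-1)$. For each $x>0$,
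$$E(|t|z\mid S)\ge x\{E(z\mid S)-2C_2\bar zx\}.$$
Choosing $x=E(z\mid S)/(4C_2\bar z)$ and using (18) gives
$$\langle\xi_\nu,\mathcal T(\nu)-\nu'\rangle\ge\frac c{\Gamma-1}\|\mathcal T(\nu)-\nu'\|^2\qquad\text{for all }\nu,\nu'\in\mathcal V. \tag{19}$$
Apply (19) to the pairs $(\nu_1,\mathcal T\nu_2)$ and $(\nu_2,\mathcal T\nu_1)$, add the results, and use (17). This yields $\|\mathcal T\nu_1-\mathcal T\nu_2\|\le C(\Gamma-1)\|\nu_1-\nu_2\|$.

The set $\mathcal V$ is closed, being a continuous linear image of a weakly compact set. For $\Gamma$ close to one, $\mathcal T$ is a contraction and has a fixed point $\nu^*$. By (17) and (19),
$$\vartheta(\nu^*)-\vartheta(\nu)\ge\{c/(\Gamma-1)-C\}\|\nu-\nu^*\|^2 .$$
This is (A2), and the density bound above gives (A3). ∎

**Proof of Theorem 5.** The argument is a stability analysis under quadratic growth, in the spirit of Bonnans & Shapiro (2000). Since $\mathcal V$ is convex, $\nu^*$ maximizes $\langle\xi^*,\cdot\rangle$ over $\mathcal V$. By (18) and (A3), $w^*$ corresponds to $b^*=I(T>0)$.

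Fix a law $\hat P$ with $\|d\hat P/dP-1\|_\infty\le e$, where $e$ is small. Conditional probabilities under $P$ and $\hat P$ agree up to factors $1+O(e)$, and so do $l$, $u$ and $u-l$. Keep the function $T$ fixed. The density bounds in (A3) and (A4) then hold under $\hat P$ up to a factor of two. For either law $P'$, define the slack
$$R_{P'}(b)=E_{P'}\{(u-l)\,|T|\,|b-b^*|\},$$
with $l$ and $u$ computed under $P'$.

*Step 1: transferring a confounder.* Let $P',P''$ be $P,\hat P$ in either order. We claim that each $b$ feasible under $P'$ can be changed to some $b''$ feasible under $P''$ so that
$$\|\nu''-\nu'\|\le Ce,\qquad R_{P''}(b'')\le R_{P'}(b)+Ce\{R_{P'}(b)^{1/2}+e\}. \tag{20}$$
Here $\nu'$ is generated by $(P',b)$ and $\nu''$ by $(P'',b'')$.

Work under $P''$, conditionally on $(X,A)$. The deficit $\tau-E(b)$ is $O(e)$. Suppose it is positive. Put $r=E(|T||b-b^*|)$ and $x=C_3(\sqrt r+e)$, with $C_3$ large.

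If $x\le1/C_1$, let $I_x=I(-x\le T\le-x/2)$. On this event $b^*=0$, so
$$E\{(1-b)I_x\}\ge\frac{x}{4C_1}-\frac{2r}{x}\ge\frac x{8C_1}.$$
Thus $b''=b+\phi(1-b)I_x$ is feasible for some $\phi\le Ce/x\le1$. By (A3), $E(|b''-b|\mid S,X,A)\le Ce$. The conditional slack rises by at most $Cex$.

If $x>1/C_1$, use $I_x=1$. Then $\phi\le Ce$, and the same two bounds hold because $T$ is bounded.

A negative deficit is treated symmetrically, with $b''=b-\phi bI_x$ and the interval $[x/2,x]$. We now average over $(X,A)$. Jensen's inequality, the bound $u-l\ge c$, and $R_{P''}(b)\le(1+Ce)R_{P'}(b)\le C$ together give (20). In particular, (17) applies to all $\nu$ feasible under $\hat P$.

*Step 2: stability.* Let $\hat\nu$ maximize $\vartheta$ under $\hat P$ to within $e^2$, and let $\hat R$ be its slack. Put
$$y=\|\hat\nu-\nu^*\|,\qquad\delta=\mathcal D_{\hat P}(\xi^*,q^*)-\mathcal D_P(\xi^*,q^*).$$
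Transfer $b^*$ to $\hat P$. By (17), (18) and (20),
$$\vartheta(\hat\nu)\ge\vartheta^*+\delta-Ce^2. \tag{21}$$
Expanding $\vartheta(\hat\nu)$ about $\nu^*$ gives
$$\vartheta(\hat\nu)\le\vartheta^*+\delta-\hat R+Cy^2. \tag{22}$$
Hence $\hat R\le C(y^2+e^2)$.

Next transfer the weight that generates $\hat\nu$ to $P$. This gives $\bar\nu\in\mathcal V$ with $\|\bar\nu-\hat\nu\|\le Ce$ and slack $\bar R\le\hat R+Ce(y+e)$. By (17) and (18),
$$\vartheta(\hat\nu)-\vartheta(\bar\nu)\le\langle\xi^*,\hat\nu-\bar\nu\rangle+Ce(y+e)=\delta-\hat R+\bar R+Ce(y+e)\le\delta+Ce(y+e).$$
Combined with (21) and (A2), this gives $\|\bar\nu-\nu^*\|^2\le Ce(y+e)$. Therefore $y\le Ce$. Returning to (21) and (22), we obtain
$$\vartheta^*(\hat P)=\vartheta^*(P)+\delta+O(e^2). \tag{23}$$

*Step 3: the quantiles.* By (17), $\|\hat\xi-\xi^*\|\le Ce$. Given $(X,A)$, compare the distribution function of $\hat\xi^{\sf T}B-q_A^*$ under $\hat P$ with that of $T$ under $P$. By (A3), they differ uniformly by at most
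$$C\{e+E(|\hat\xi-\xi^*|(S)\mid X,A)\}.$$
By (A4) and boundedness, $|\hat q_A-q_A^*|$ satisfies a bound of the same form. Hence $E(\hat q_A-q_A^*)^2\le Ce^2$, and so $E(\hat\psi-\psi^*)^2\le Ce^2$.

*Step 4: the remainder.* Let $\hat T=\hat\xi^{\sf T}B-\hat q_A$ and $W=\sqrt2|\hat\xi-\xi^*|(S)+|\hat q_A-q_A^*|(X)$. Where $T$ and $\hat T$ have different signs, both are at most $W$ in absolute value. By (18) and (A3),
$$0\le\mathcal D_P(\hat\xi,\hat q)-\langle\hat\xi,\nu^*\rangle\le\bar u\,E\{W\,I(|T|\le W)\}\le C\,EW^2\le Ce^2 .$$
By (7), $E\hat\psi=\mathcal D_P(\hat\xi,\hat q)+O(e^2)$. Together with (17), this shows that
$$\vartheta(\hat\nu)-\langle\hat\xi,\hat\nu\rangle+E\hat\psi=\vartheta^*+O(e^2).$$
Take $e=\max(\|d\hat P/dP-1\|_\infty,n^{-1/2})$, so that $e^2=o_p(n^{-1/2})$. Given the training half, Step 3 and Chebyshev's inequality allow the centered sample mean of $\hat\psi$ to be replaced by that of $\psi^*$, with error $o_p(n^{-1/2})$. Averaging the two halves proves the expansion. Step 3 also gives consistency of the variance estimate.

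Finally, let $P'$ be any law with $\|dP'/dP-1\|_\infty\le e$. Apply (7) with $P'$ as the true law and $P$ as the fit. This gives $\mathcal D_{P'}(\xi^*,q^*)=E_{P'}\psi^*+O(e^2)$. By (23),
$$\vartheta^*(P')-\vartheta^*(P)=E_{P'}\psi^*-E_P\psi^*+O(e^2).$$
Thus $\psi^*-E\psi^*$ is the gradient along every path $(1+t\varphi)\,dP$ with bounded mean-zero $\varphi$. These scores are dense in the nonparametric tangent space, so it is the efficient influence function. ∎
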